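\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[textwidth=14.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\pr}{{\rm pr}}

\title{Sums of Symmetric P$_0$-Tensors of Odd Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Luo and Qi proposed symmetric P$_0$-tensors as the odd-order counterpart of positive semidefinite tensors. We measure how far these tensors are from forming a convex cone. For each fixed odd order $m\ge3$, every $n$-dimensional symmetric nonnegative tensor is shown to be a sum of $O(n^{(m-1)/2})$ symmetric P$_0$-tensors. The exponent is best possible: the adjacency tensors of almost all $m$-uniform hypergraphs on $n$ vertices need $\Omega\big((n/\log n)^{(m-1)/2}\big)$ summands. For $m=3$ and $n\ge3$, the worst case lies between $2(n-2)/3$ and $n+1$. By contrast, two summands suffice if they need not be symmetric. For odd orders $m\ge3$, we also determine the symmetric tensors whose addition preserves all symmetric P$_0$-tensors, and prove that symmetric P$_0$-tensors generate the copositive cone exactly when $n\le2$.

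\vskip 12pt
\noindent{\bf Key words.} P$_0$-tensor, odd-order symmetric tensor, copositive tensor, convex hull, sunflower

\vskip 12pt
\noindent{\bf AMS subject classifications.} 15A69, 15B48, 05C65, 05D05
\end{abstract}

\section{Introduction}

The P-matrices of Fiedler and Pt\'ak \cite{FP}, together with their limits, the P$_0$-matrices, carry positive definiteness and semidefiniteness over to nonsymmetric matrices. The cone of P$_0$-matrices is not convex (see \cite{WXH}). Symmetry restores convexity, since the symmetric P$_0$-matrices are the positive semidefinite (PSD) ones. Song and Qi \cite{SQ} obtained the same description for symmetric tensors of every even order.

The definition of Song and Qi admits no P-tensor of odd order \cite{YY}. Ding, Luo and Qi \cite{DLQ} gave one that works for all orders, and proposed symmetric P$_0$-tensors as the odd-order substitute for PSD tensors. They showed that this class contains the completely positive tensors and the Laplacian tensors of uniform hypergraphs, and that its members are copositive and have no negative H-eigenvalue. Other substitutes include the doubly nonnegative tensors of Luo and Qi \cite{LQ} and the strongly PSD tensors of Qi and Cui \cite{QC}.

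Two results of \cite{DLQ} concern addition. Theorem 4.5 there says that an odd-order P$_0$-tensor remains P$_0$ when a completely positive tensor is added. Proposition 5.3 there says that the sums of P$_0$-tensors are the tensors with nonnegative diagonal, and its proof uses one nonsymmetric summand for each entry. We ask how far these results can be improved. In particular, how many \emph{symmetric} P$_0$-tensors are needed to represent a sum of such tensors? For even orders the answer is one. For odd orders, Carath\'eodory's theorem gives $O(n^m)$, where $m$ is the order and $n$ is the dimension. We know of no earlier improvement of this bound, and of no earlier lower bound that grows with $n$.

Our main result determines the exponent for nonnegative tensors. Fix an odd $m\ge3$, and let $r(m,n)$ be the least number such that every symmetric nonnegative tensor of order $m$ and dimension $n$ is a sum of that many symmetric P$_0$-tensors. We prove that, for large $n$,
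\begin{equation}\label{eq_main}
c_m\Big(\frac{n}{\log n}\Big)^{(m-1)/2}\le r(m,n)\le C_m\,n^{(m-1)/2},
\end{equation}
with positive constants $c_m$ and $C_m$. The lower bound holds for the adjacency tensors of almost all $m$-uniform hypergraphs. It cannot be avoided by another odd-order notion of semidefiniteness, as long as that notion excludes negative H-eigenvalues and is preserved by nonnegative scaling of the variables. For $m=3$ we remove the logarithm. For $m\ge5$ the logarithmic gap remains.

The proof of the lower bound follows F\"uredi's delta-system method \cite{Fu}. Janzer, Jin, Sudakov and Wu \cite{JJSW} gave an efficient version of that method and studied intersections restricted modulo a prime. We prove directly the version needed here. It is applied to a three-term obstruction to the P$_0$-property which depends only on parities. For $m=3$, the closest work is that of Hambardzumyan et al.\ \cite{HMRSS} on sums of block diagonal matrices with rank-one blocks. They showed that random real $N\times N$ matrices need at least $N/2$ such summands, and random Boolean ones $\Omega(N/\log N)$. Rank-one blocks also arise in the slices of our third-order summands, and our third-order lower bound is a parameter count of the same kind as theirs.

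Section 2 fixes the notation and collects elementary facts. Section 3 compares the symmetric P$_0$-cone with other tensor cones. The upper bound in \eqref{eq_main} is proved in Section 4, and the lower bound in Section 5. Section 6 treats third-order tensors and further consequences, and Section 7 states what is left open.

\section{Definitions and Basic Properties}

All tensors are real. Put $[n]=\{1,\dots,n\}$ and $\supp(\x)=\{i:x_i\ne0\}$. For a tensor $\ten{A}=(a_{i_1\dots i_m})$ of order $m$ and dimension $n$, write
$$
(\ten{A}\x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad
\ten{A}\x^m=\sum_i x_i(\ten{A}\x^{m-1})_i .
$$
A real number $\lambda$ is an H-eigenvalue of $\ten{A}$ if some nonzero $\x\in\R^n$ satisfies $(\ten{A}\x^{m-1})_i=\lambda x_i^{m-1}$ for all $i$. The tensor is copositive if $\ten{A}\x^m\ge0$ on $\R^n_+$.

\begin{definition}[P$_0$-tensor \cite{DLQ}]
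A tensor $\ten{A}$ is a P$_0$-tensor if every nonzero $\x\in\R^n$ has an index $i\in\supp(\x)$ with $x_i^{m-1}(\ten{A}\x^{m-1})_i\ge0$. It is a P-tensor if the inequality can always be made strict.
\end{definition}

Without symmetry, the number of summands in \cite[Proposition 5.3]{DLQ} drops to two, by the analogue of the triangular splitting of a matrix.

\begin{proposition}
Every tensor of order $m\ge2$ with nonnegative diagonal is a sum of two P$_0$-tensors.
\end{proposition}
\begin{proof}
Let $\ten{U}$ retain the diagonal of $\ten{A}$ and the entries with $\max(i_2,\dots,i_m)>i_1$, and put $\ten{L}=\ten{A}-\ten{U}$. Every nonzero entry of $\ten{L}$ has $\min(i_2,\dots,i_m)<i_1$. Let $p$ and $q$ be the largest and the smallest index in $\supp(\x)$. Then $(\ten{U}\x^{m-1})_p=a_{p\dots p}x_p^{m-1}$ and $(\ten{L}\x^{m-1})_q=0$.
\end{proof}

From now on, \emph{$m=2k+1\ge3$ is a fixed odd number, and implied constants depend only on $m$}. We identify a symmetric tensor $\ten{A}$ with the form $f(\x)=\ten{A}\x^m$, so that $\partial_if(\x)=m(\ten{A}\x^{m-1})_i$. The forms of symmetric P$_0$-tensors are called \emph{P$_0$-forms}. A nonzero vector $\x$ is a \emph{witness} for $f$ if
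$$
\partial_if(\x)<0\quad\text{for all } i\in\supp(\x).
$$
Since $m-1$ is even, $f$ is a P$_0$-form exactly when it has no witness, and $-\x$ is a witness whenever $\x$ is.

\begin{example}
The monomials $x_1^{m-1}x_2$ and $x_1x_2^{m-1}$ are P$_0$-forms. Both partial derivatives of their sum equal $2-m$ at $(1,-1)^\top$, so the sum is not a P$_0$-form.
\end{example}

\begin{definition}[P$_0$-rank]
The P$_0$-rank $\pr(\ten{A})$ of a symmetric tensor is the least number of symmetric P$_0$-tensors with sum $\ten{A}$, or $\infty$ if there is no such sum.
\end{definition}

Thus $r(m,n)$ is the largest P$_0$-rank of a symmetric nonnegative tensor. Parts (i) and (iii) of the next lemma are contained in \cite[Theorem 5.1 and Proposition 3.3]{DLQ}.

\begin{lemma}\label{lem_basic}
\begin{enumerate}
\item[(i)] The P$_0$-forms constitute a closed cone.
\item[(ii)] If $f$ is a P$_0$-form and $D$ is a nonnegative diagonal matrix, then $f(D\x)$ is a P$_0$-form. In particular, variables may be set to zero.
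\item[(iii)] Every P$_0$-form is copositive.
\item[(iv)] A witness for a copositive form has both positive and negative entries.
\end{enumerate}
\end{lemma}
\begin{proof}
A witness for $f$ is a witness for all nearby forms and all positive multiples of $f$, which gives (i). If $\x$ is a witness for $f(D\x)$, then $d_{ii}>0$ on $\supp(\x)$, and $D\x$ is a witness for $f$. This gives (ii). If $f$ has a negative minimum on the standard simplex at $\x$, then the Lagrange condition and Euler's identity give $\partial_if(\x)=mf(\x)<0$ on $\supp(\x)$. This gives (iii). Finally, a witness $\x\ge{\bf0}$ satisfies $mf(\x)=\sum_ix_i\partial_if(\x)<0$, which gives (iv).
\end{proof}

The P$_0$-forms are the largest class that has property (ii) and no negative H-eigenvalues.

\begin{proposition}\label{prop_largest}
Let $\ten{K}$ be a set of forms of degree $m$ which is invariant under $\x\mapsto D\x$ for all nonnegative diagonal matrices $D$. If no member of $\ten{K}$ has a negative H-eigenvalue, then every member is a P$_0$-form.
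\end{proposition}
\begin{proof}
Suppose that $\x$ is a witness for $f\in\ten{K}$. For $i\in\supp(\x)$, define $d_i>0$ by $d_i^m=-x_i^{m-1}/\partial_if(\x)$, and put $y_i=x_i/d_i$. For the other indices put $d_i=y_i=0$. With $D={\rm diag}(d_1,\dots,d_n)$, the form $g=f\circ D\in\ten{K}$ satisfies $\partial_ig(\y)=d_i\partial_if(\x)=-y_i^{m-1}$ for all $i$. So it has the H-eigenvalue $-1/m$.
\end{proof}

We regard an $m$-uniform hypergraph as a family $H$ of $m$-subsets of $[n]$, called edges, and write $\x^e=\prod_{i\in e}x_i$. A \emph{weighting} of $H$ is a form $\sum_{e\in H}w_e\x^e$ with all $w_e\ge0$. The adjacency tensor of $H$ corresponds to $w_e=m$ for all $e\in H$. Summands in the definition of $\pr$ may have negative entries, but for weightings this freedom is of no use.

\begin{lemma}\label{lem_face}
If a weighting of $H$ is a sum of P$_0$-forms, then every summand is a weighting of $H$.
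\end{lemma}
\begin{proof}
Let $f$ be the weighting and $g$ a summand. By Lemma \ref{lem_basic}(iii), $0\le g\le f$ on $\R^n_+$. Suppose that $|S|\le m$ and $S\notin H$. Then $f$, and hence $g$, vanishes at all nonnegative vectors supported in $S$. So $g$ has no monomial whose variables all lie in $S$. This leaves only the monomials $\x^e$ with $e\in H$. The coefficient of $\x^e$ is the value of $g$ at the indicator vector of $e$, and so is nonnegative.
\end{proof}

\section{Comparison with Other Tensor Cones}

We first find the largest class that can replace the completely positive tensors in the symmetric case of \cite[Theorem 4.5]{DLQ}. It contains the symmetric strongly PSD tensors of \cite{QC}, which are defined by $\ten{C}\x^{m-1}\ge{\bf0}$ for all real $\x$.

\begin{theorem}
For a symmetric tensor $\ten{C}$ of odd order $m\ge3$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\ten{A}+\ten{C}$ is a P$_0$-tensor for every symmetric P$_0$-tensor $\ten{A}$.
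\item[(b)] $\ten{C}$ is copositive, and $\ten{C}\x^{m-1}\ge{\bf0}$ for every $\x$ with both positive and negative entries.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (b). The tensor $\ten{A}+\ten{C}$ is copositive, so a witness for it has entries of both signs. By (b), it would also be a witness for $\ten{A}$. This proves (a).

Assume (a), and let $g$ be the form of $\ten{C}$. Taking $\ten{A}=0$ shows that $g$ is copositive. Suppose that $\x$ has entries of both signs and, say, $\partial_1g(\x)<0$. After a small perturbation we may assume $x_1\ne0$. Choose a linear form $\ell(\y)=\sum_ic_iy_i$ with all $c_i>0$ and $\ell(\x)=0$, and put
$$
f(\y)=\ell(\y)^m-\big(\ell(\y)-c_1y_1\big)^m .
$$
We have $\partial_1f=mc_1\ell^{m-1}\ge0$ everywhere, and $\partial_jf(\y)=0$ for $j\ne1$ when $y_1=0$. Hence $f$ is a P$_0$-form. Moreover, $\partial_1f(\x)=0$, and $\partial_jf(\x)=-mc_j(c_1x_1)^{m-1}<0$ for $j\ne1$. So $\x$ is a witness for $Tf+g$ when $T$ is large, contrary to (a).
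\end{proof}

Next we decide when copositivity is the strongest convex consequence of the P$_0$-property.

\begin{theorem}
For odd $m\ge3$, every symmetric copositive tensor of dimension $n$ is a sum of symmetric P$_0$-tensors if and only if $n\le2$.
\end{theorem}
\begin{proof}
The case $n=1$ is clear. Let $n=2$. The cone of copositive forms is closed, convex and pointed, so it suffices to treat a form $f$ on an extreme ray. Zeros of $f$ in the open quadrant have even multiplicity. Hence
$$
f=gh,\qquad g=x_1^ax_2^b\prod_j(x_1-t_jx_2)^2,\quad t_j>0,
$$
with $h$ positive on $\R^2_+\setminus\{{\bf0}\}$. If $\deg h\ge1$, take a form $h'$ of the same degree that is not proportional to $h$. Then both $g(h\pm\epsilon h')$ are copositive for small $\epsilon$, contradicting extremality. So we may take $f=g$. As $a+b$ is odd, we may also assume that $a$ is odd and $b$ is even. If $f$ had a witness, it would have one with $x_1>0>x_2$. At such a point $f>0$, and
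$$
\frac{\partial_1f}{f}=\frac a{x_1}+\sum_j\frac2{x_1-t_jx_2}>0 .
$$
Thus $f$ is a P$_0$-form.

For $n\ge3$, let $\ell=x_1+x_2-x_3$ and $f=x_1^{m-2}\ell^2$. This form is copositive, and $(1,-1-\epsilon,0,\dots,0)^\top$ is a witness for small $\epsilon>0$. Let $g$ be a form with $0\le g\le f$ on $\R^n_+$. Letting $x_1$ decrease to $0$ shows that $x_1^{m-2}$ divides $g$. Both $g$ and its gradient vanish where $\ell=0$ meets the open orthant, so $\ell^2$ divides $g$. Hence $g$ is a nonnegative multiple of $f$, and $f$ is not a sum of P$_0$-forms.
\end{proof}

\section{Structured P$_0$-Tensors and the Upper Bound}

If two variables always occur together, with fixed odd exponents, then a witness cannot give them opposite signs. This observation yields P$_0$-forms with many free coefficients.

\begin{proposition}\label{prop_pairs}
Let $M$ be a family of disjoint pairs in $[n]$, and let $U$ and $W$ be disjoint sets of indices outside these pairs. Fix positive exponents $a_i$ which are even on $U$ and odd elsewhere. Let $\y$ list the monomials $x_p^{a_p}x_q^{a_q}$ for $\{p,q\}\in M$ and $x_u^{a_u}$ for $u\in U$. If the polynomials $g_w$ have nonnegative coefficients and
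$$
f=\sum_{w\in W}x_w^{a_w}g_w(\y)
$$
is a form of degree $m$, then $f$ is a P$_0$-form.
\end{proposition}
\begin{proof}
Suppose that $\x$ is a witness. For $\{p,q\}\in M$ we have the identity $x_p\partial_pf/a_p=x_q\partial_qf/a_q$. If $x_px_q\ne0$, then both derivatives are negative, so $x_px_q>0$. Hence $\y\ge{\bf0}$ at $\x$. For $w\in W$ this gives $\partial_wf(\x)=a_wx_w^{a_w-1}g_w(\y)\ge0$, and therefore $x_w=0$. But then $\partial_if(\x)=0$ for all $i\notin W$, which forces $\x={\bf0}$.
\end{proof}

It remains to cover all monomials by few such families. A related covering by pairings is used to schedule fermionic measurements in \cite{BBO}. We need a standard fact on perfect hashing (cf.\ \cite{FK}).

\begin{lemma}\label{lem_hash}
For $s\le m$ and $N\ge1$, there are $O(\log 2N)$ maps $[N]\to[s]$ such that every $s$-tuple of distinct elements is sent to $(1,\dots,s)$ by one of them.
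\end{lemma}
\begin{proof}
Take $R$ independent uniformly random maps. Some tuple is missed with probability at most $N^m(1-m^{-m})^R$, which is less than $1$ when $R>m^{m+1}\ln N$.
\end{proof}

\begin{theorem}\label{thm_upper}
For fixed odd $m\ge3$, every symmetric nonnegative tensor of order $m$ and dimension $n$ is a sum of $O(n^{(m-1)/2})$ symmetric nonnegative P$_0$-tensors.
\end{theorem}
\begin{proof}
Write a monomial of degree $m$ as $x_{i_1}^{b_1}\cdots x_{i_s}^{b_s}$, with distinct indices and positive exponents, the odd exponents coming first. The number of odd exponents is $2j+1$ for some $0\le j\le k$.

A \emph{template} consists of such a list $(b_1,\dots,b_s)$, a map $\chi:[n]\to[s]$, and integers $d_1,\dots,d_j$ of absolute value less than $n$. It \emph{covers} the monomials $x_{i_1}^{b_1}\cdots x_{i_s}^{b_s}$ with
$$
\chi(i_h)=h\quad(1\le h\le s),\qquad i_{2h}-i_{2h-1}=d_h\quad(1\le h\le j).
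$$
Let $M$ consist of the pairs $\{p,p+d_h\}$ with $h\le j$, $\chi(p)=2h-1$ and $\chi(p+d_h)=2h$. These pairs are disjoint. Put $W=\chi^{-1}(2j+1)$, $U=\chi^{-1}(\{2j+2,\dots,s\})$ and $a_i=b_{\chi(i)}$. By Proposition \ref{prop_pairs}, every nonnegative combination of the monomials covered by one template is a P$_0$-form. It therefore suffices to cover all monomials by $O(n^k)$ templates, and then assign each term of the given form to one template covering it.

For $j<k$, use all exponent lists, all $d_1,\dots,d_j$, and the maps of Lemma \ref{lem_hash} with $N=n$. This takes $O(n^{k-1}\log 2n)$ templates.

For $j=k$, we have $s=m$ and all exponents equal $1$. Order the indices so that $d=i_2-i_1>0$ is the least distance between two of them. Cut $[n]$ into $\lceil n/d\rceil$ intervals of at most $d$ elements each. The $m$ indices lie in different intervals. By Lemma \ref{lem_hash} applied to the intervals, $O(\log(4n/d))$ maps $\chi$ serve all monomials with this value of $d$. We take $d_1=d$ and all possible $d_2,\dots,d_k$. The number of templates is
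$$
O\Big(n^{k-1}\sum_{d=1}^n\log\frac{4n}d\Big)=O\Big(n^{k-1}\log\frac{(4n)^n}{n!}\Big)=O(n^k),
$$
as required.
\end{proof}

\section{Adjacency Tensors and the Lower Bound}

By Lemma \ref{lem_face}, it is enough to show that a P$_0$-weighting of a typical hypergraph has few nonzero terms. We begin with an obstruction that does not depend on the sizes of the weights.

\begin{lemma}\label{lem_triple}
Let $e,e',e''$ be $m$-sets such that
\begin{equation}\label{eq_triple}
e'\cap e''\subseteq e,\qquad |e\cap e'|\text{ and }|e\cap e''|\text{ are even},\qquad |e\cap e'\cap e''|\text{ is odd}.
\end{equation}
If $w,w',w''>0$, then $f=w\x^e+w'\x^{e'}+w''\x^{e''}$ is not a P$_0$-form.
\end{lemma}
\begin{proof}
Partition the union of the three sets into
\begin{gather*}
Z=e\cap e'\cap e'',\qquad B'=(e\cap e')\setminus Z,\qquad B''=(e\cap e'')\setminus Z,\\
R=e\setminus(e'\cup e''),\qquad R'=e'\setminus e,\qquad R''=e''\setminus e.
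\end{gather*}
The size of $R$ is even. The other five sets have odd size, and so are nonempty. Put $x_v=-1$ on $B'\cup B''\cup R$, take $x_v>0$ on $Z\cup R'\cup R''$, and put $x_v=0$ elsewhere. Then $\x^e>0$, while $\x^{e'},\x^{e''}<0$. Choosing the positive values first on $Z$ and then on $R'$ and $R''$, we can arrange that
$$
w\x^e=3,\qquad w'\x^{e'}=w''\x^{e''}=-2 .
$$
Now $x_v\partial_vf(\x)$ is the sum of the terms that involve $v$. It equals $-1$ on $Z$, $-2$ on $R'\cup R''$, $1$ on $B'\cup B''$, and $3$ on $R$. In each case its sign is opposite to that of $x_v$, so $\x$ is a witness.
\end{proof}

We shall find such triples by means of sunflowers.

\begin{definition}[Sunflower]
An $s$-sunflower, $s\ge2$, is a family of $s$ distinct sets of equal size whose pairwise intersections all equal one set $Z$, its kernel. Its petals are the disjoint nonempty sets obtained by deleting $Z$ from the members.
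\end{definition}

\begin{lemma}[\cite{ER}]\label{lem_ER}
Every family of more than $k!\,(s-1)^k$ sets of size $k$ contains an $s$-sunflower.
\end{lemma}

A family of $m$-sets is \emph{partite} if there is a partition $[n]=V_1\cup\dots\cup V_m$ such that every member has one vertex in each part. Given this partition, the \emph{type} of a sunflower with kernel $Z$ is $\{i:Z\cap V_i\ne\emptyset\}$, a proper subset of $[m]$. The exponent in \eqref{eq_main} comes from the following statement, which will be applied to sets of types.

\begin{lemma}\label{lem_parity}
Let $\ten{J}$ be a family of proper subsets of $[2k+1]$ that is closed under intersection. Suppose that any two members of even size have an intersection of even size. Then some $(k+1)$-subset of $[2k+1]$ is contained in no member of $\ten{J}$.
\end{lemma}
\begin{proof}
Let $S$ be a smallest subset contained in no member, and let $r=|S|$. It suffices to show that $r\le k+1$. Suppose that $r\ge k+2\ge3$. For each $i\in S$ choose $K_i\in\ten{J}$ with $K_i\cap S=S\setminus\{i\}$. For $v\in[2k+1]$ put $\tau(v)=\{i\in S:v\notin K_i\}$, so that $\tau(i)=\{i\}$ for $i\in S$. For every proper subset $T$ of $S$,
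$$
K(T):=\{v:\tau(v)\subseteq T\}=\bigcap_{i\in S\setminus T}K_i\in\ten{J}.
$$
Call $i\in S$ \emph{single} if $i$ is the only $v$ with $\tau(v)=\{i\}$, and let $q$ be the number of single indices. At least $2r-q$ elements $v$ have $|\tau(v)|=1$. Hence $q\ge2r-(2k+1)\ge3$.

If $i$ is single, then $K(\{i\})=K(\emptyset)\cup\{i\}$. Two such sets meet in $K(\emptyset)$, so the hypothesis forces $|K(\emptyset)|$ to be even. Now fix a single $i$. Suppose that there are two other single indices $j,l$ such that $\tau$ takes neither of the values $\{i,j\}$ and $\{i,l\}$. Then $K(\{i,j\})=K(\emptyset)\cup\{i,j\}$ and $K(\{i,l\})=K(\emptyset)\cup\{i,l\}$ have even size and an intersection of odd size, which is excluded. Therefore at least $q-2$ elements $v$ have $|\tau(v)|=2$. Altogether,
$$
2k+1\ge(2r-q)+(q-2)\ge2k+2,
$$
a contradiction.
\end{proof}

The next lemma is our version of the delta-system method of \cite{Fu}.

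\begin{lemma}\label{lem_delta}
There is a constant $\gamma=\gamma(m)$ with the following property. Let $s_0\ge2$, and let $G$ be a partite family of $m$-subsets of $[n]$ with $|G|>\gamma s_0^kn^{k+1}$. Then there are a nonempty $F\subseteq G$ and sets $K,L\subset[m]$ such that
\begin{enumerate}
\item[(i)] $|K|$ and $|L|$ are even, and $|K\cap L|$ is odd;
\item[(ii)] every $F'\subseteq F$ with $|F'|\ge|F|/3$ contains an $s_0$-sunflower of type $K$ and an $s_0$-sunflower of type $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ten{J}(F,s)$ be the set of types of $s$-sunflowers in $F$. Start with $(F,s)=(G,s_0)$. As long as some $F'\subseteq F$ has $|F'|\ge|F|/3$ and $\ten{J}(F',ms)\ne\ten{J}(F,s)$, replace $(F,s)$ by $(F',ms)$. Each step strictly shrinks the set of types, so there are at most $2^m$ steps. At the end we have $|F|\ge3^{-2^m}|G|$ and $s_0\le s\le m^{2^m}s_0$. With $\ten{J}=\ten{J}(F,s)$, we also have
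\begin{equation}\label{eq_stable}
\ten{J}(F',ms)=\ten{J}\quad\text{whenever } F'\subseteq F\text{ and }|F'|\ge|F|/3 .
\end{equation}
So (ii) holds for all $K,L\in\ten{J}$.

We claim that $\ten{J}$ is closed under intersection. Let $K,L\in\ten{J}$, and let $F'$ be the set of edges that belong to an $ms$-sunflower of type $L$ in $F$. Since $F\setminus F'$ contains no such sunflower, \eqref{eq_stable} gives $|F\setminus F'|<|F|/3$. By \eqref{eq_stable} again, $F'$ contains a sunflower $e_1,\dots,e_s$ of type $K$. For $i=1,\dots,s$ in turn, take an $ms$-sunflower of type $L$ through $e_i$, and choose a member $g_i$ whose petal avoids $g_1\cup\dots\cup g_{i-1}$. This is possible because that union has fewer than $ms$ vertices. In the parts indexed by $L$, the edge $g_i$ agrees with $e_i$. In every other part, the vertices of $g_1,\dots,g_s$ are distinct. Thus $g_1,\dots,g_s$ is a sunflower of type $K\cap L$, which proves the claim.

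Suppose that no $K,L\in\ten{J}$ satisfy (i). By Lemma \ref{lem_parity}, some $(k+1)$-set $S\subset[m]$ lies in no member of $\ten{J}$. Choose one vertex in each part indexed by $S$. The edges of $F$ through these vertices contain no $s$-sunflower, since its type would contain $S$. Each of these edges has $k$ further vertices, so Lemma \ref{lem_ER} bounds their number by $k!\,s^k$. Hence $|F|\le k!\,s^kn^{k+1}$. This contradicts the hypothesis if $\gamma=3^{2^m}k!\,m^{k2^m}$.
\end{proof}

To apply Lemma \ref{lem_triple} to a larger form, we need a triple whose union contains no further edge. Randomness provides this. Call two distinct $m$-sets $e,e'$ \emph{separated} in $H$ if $e\cup e'$ contains no edge of $H$ other than possibly $e$ and $e'$. Put
$$
\delta=2^{-\binom{3m}{m}},\qquad t=1+\big\lceil16(m+1)\delta^{-1}\ln n\big\rceil .
$$

\begin{lemma}\label{lem_random}
Let $H$ contain each $m$-subset of $[n]$ independently with probability $1/2$. With probability tending to $1$ as $n\to\infty$, the following hold.
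\begin{enumerate}
\item[(a)] $|H|\ge\frac13\binom nm$.
\item[(b)] Every $u$-sunflower of $m$-subsets of $[n]$ with $u\ge t$ has a member that is separated from at least $\delta(u-1)/2$ other members.
\item[(c)] Let $e,P_1,\dots,P_t,Q_1,\dots,Q_t$ be pairwise disjoint nonempty subsets of $[n]$, each of size at most $m$. Then there are $i,j$ such that no edge of $H$ inside $e\cup P_i\cup Q_j$ meets both $P_i$ and $Q_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Chebyshev's inequality.

For (b), fix a sunflower $e_1,\dots,e_u$. An $m$-subset of $e_i\cup e_j$ other than $e_i$ and $e_j$ meets exactly the $i$th and $j$th petals. So the $\binom u2$ separation events depend on disjoint families of $m$-sets, and are independent. Each has probability at least $\delta$. By Chernoff's inequality, the probability that fewer than $\frac\delta2\binom u2$ of them occur is at most
$$
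\exp\big(-\delta u(u-1)/16\big)\le n^{-(m+1)u}.
$$
There are at most $n^{mu}$ sunflowers with $u$ members, and $\sum_{u\ge t}n^{-u}\to0$. Averaging over the members gives (b).

For (c), fix the sets. The $t^2$ events in question again depend on disjoint families of $m$-sets, and each has probability at least $\delta$. All of them fail with probability at most $\exp(-\delta t^2)\le n^{-16(m+1)t}$. There are at most $n^{m(2t+1)}$ choices of the sets, so a union bound finishes the proof.
\end{proof}

We can now prove the lower bound in \eqref{eq_main}.

\begin{theorem}\label{thm_lower}
For each odd $m\ge3$ there is $c_m>0$ such that the adjacency tensor $\ten{A}_H$ of a uniformly random $m$-uniform hypergraph $H$ on $[n]$ satisfies
$$
\pr(\ten{A}_H)\ge c_m\Big(\frac n{\log n}\Big)^{(m-1)/2}
$$
with probability tending to $1$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Let $H$ satisfy (a)--(c) of Lemma \ref{lem_random}, and put $s_0=1+\lceil2(m+1)t/\delta\rceil=O(\log n)$. We claim that a weighting $f$ of $H$ which is a P$_0$-form has at most
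\begin{equation}\label{eq_terms}
\frac{m^m}{m!}\,\gamma s_0^kn^{k+1}
\end{equation}
nonzero terms. Suppose that it has more. A random partition of $[n]$ into $m$ parts places the vertices of a given edge in distinct parts with probability $m!/m^m$. So the edges of positive weight include a partite family $G$ with $|G|>\gamma s_0^kn^{k+1}$. Take $F,K,L$ from Lemma \ref{lem_delta}.

Call $e\in F$ \emph{$K$-good} if it belongs to a sunflower of type $K$ in $F$ and is separated from at least $(m+1)t$ other members of that sunflower. By (b), every $s_0$-sunflower of type $K$ in $F$ has a $K$-good member. By Lemma \ref{lem_delta}(ii), fewer than $|F|/3$ edges of $F$ fail to be $K$-good. The same holds for $L$. Hence some edge $e$ is both $K$-good and $L$-good.

Choose members $e'_1,\dots,e'_t$ separated from $e$ in its sunflower of type $K$. Their petals $P_i=e'_i\setminus e$ cover at most $mt$ vertices, and so meet at most $mt$ petals of the sunflower of type $L$. We can therefore choose members $e''_1,\dots,e''_t$ of the latter sunflower that are separated from $e$ and whose petals $Q_j=e''_j\setminus e$ avoid all $P_i$. Take $i,j$ as in (c), and put $e'=e'_i$ and $e''=e''_j$.

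An edge of $H$ inside $e\cup e'\cup e''$ misses $Q_j$ or $P_i$, so it lies inside $e\cup e'$ or $e\cup e''$. By separation, it is one of $e,e',e''$. Setting all variables outside $e\cup e'\cup e''$ to zero thus turns $f$ into a combination of $\x^e,\x^{e'},\x^{e''}$ with positive coefficients. Since $P_i\cap Q_j=\emptyset$, we have $e'\cap e''\subseteq e$. The other three intersections in \eqref{eq_triple} have sizes $|K|$, $|L|$ and $|K\cap L|$. Now Lemma \ref{lem_triple} contradicts Lemma \ref{lem_basic}(ii), and the claim follows.

By Lemma \ref{lem_face}, the claim applies to every summand in a decomposition of $\ten{A}_H$ into symmetric P$_0$-tensors. Each edge of $H$ occurs in some summand. Dividing $\frac13\binom n{2k+1}$ by \eqref{eq_terms} gives the theorem.
\end{proof}

\section{Third-Order Tensors and Some Other Consequences}

For $m=3$, the coefficients of a P$_0$-weighting satisfy algebraic relations. We write $w_{abc}$ for the weight of $\{a,b,c\}$.

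\begin{lemma}\label{lem_minor}
Let $f=\sum_{|e|=3}w_e\x^e$ be a P$_0$-form with nonnegative coefficients. Suppose that $w_{vbc},w_{vb'c},w_{vbc'}>0$, where $b',c'\notin\{v,b,c\}$. Then $b'\ne c'$ and
$$
w_{vbc}\,w_{vb'c'}=w_{vb'c}\,w_{vbc'} .
$$
\end{lemma}
\begin{proof}
Put $q=\partial_vf$. Replace $x_v$ by $Tx_v$ in $f$, divide by $T$, and let $T\to\infty$. By Lemma \ref{lem_basic}, the limit $x_vq$ is a P$_0$-form. Hence no restriction of $q$ to a set of its variables has a point where its value is negative and all its partial derivatives are positive. Indeed, such a point together with $x_v=-1$ would be a witness.

A form $\alpha_1y_2y_3+\alpha_2y_1y_3+\alpha_3y_1y_2$ with all $\alpha_i>0$ has such a point. After a positive scaling of the variables all $\alpha_i$ equal $1$, and we can take $(1,1,-3/4)^\top$. So the graph of monomials of $q$ has no triangle. It follows that $b'\ne c'$, and that $x_bx_{b'}$ and $x_cx_{c'}$ do not occur in $q$.

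The restriction of $q$ to $\y=(x_b,x_{b'})^\top$ and ${\bf z}=(x_c,x_{c'})^\top$ is therefore $\y^\top B{\bf z}$, where
$$
B=\begin{bmatrix}w_{vbc}&w_{vbc'}\\ w_{vb'c}&w_{vb'c'}\end{bmatrix}.
$$
Suppose that $\det B\ne0$. The entries $w_{vbc}/\det B$ and $-w_{vbc'}/\det B$ of $B^{-1}$ have opposite signs. So there are positive vectors ${\bf u},{\bf u}'$ with ${\bf u}^\top B^{-1}{\bf u}'<0$. At $\y=B^{-\top}{\bf u}$ and ${\bf z}=B^{-1}{\bf u}'$, the restriction takes this negative value and has gradient $({\bf u}',{\bf u})>{\bf0}$. This is impossible, so $\det B=0$.
\end{proof}

\begin{theorem}
For $n\ge3$, we have $\frac23(n-2)\le r(3,n)\le n+1$.
\end{theorem}
\begin{proof}
Let $f$ be as in Lemma \ref{lem_minor}, and consider its edges of positive weight. Say that an edge \emph{owns} one of its pairs if it has the smallest third vertex among the edges containing that pair. At most $\frac12\binom n2$ edges own two or more pairs. Any other edge can be written as $\{v,b,c\}$ so that $\{v,b',c\}$ and $\{v,b,c'\}$ are edges for some $b'<b$ and $c'<c$. By Lemma \ref{lem_minor}, its weight is a rational function of the weights of three edges with smaller index sums. By induction, the field generated over $\mathbb{Q}$ by the coefficients of $f$ has transcendence degree at most $\frac12\binom n2$.

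Now give all $\binom n3$ triples algebraically independent positive weights. If the resulting form is a sum of $r$ P$_0$-forms, then Lemma \ref{lem_face} and the preceding bound give $\binom n3\le\frac r2\binom n2$. This is the lower bound.

For the upper bound, take a cubic form with nonnegative coefficients. Its terms $x_i^2x_j$ with $i\le j$ make up a P$_0$-form, because the partial derivative at the largest index of $\supp(\x)$ is nonnegative. The same holds for the terms $x_i^2x_j$ with $i>j$, using the smallest index. Group the remaining terms $x_ix_jx_l$, $i<j<l$, by the residue of $i+j$ modulo $n-1$. As $i,j\in[n-1]$, each of the $n-1$ groups has the shape
$$
g=\sum_{\{i<j\}\in M}x_ix_j\,\ell_{ij}(x_{j+1},\dots,x_n),
$$
where $M$ is a family of disjoint pairs and the linear forms $\ell_{ij}$ have nonnegative coefficients.

Suppose that $\x$ is a witness for $g$. If some pair in $M$ has $x_ix_j<0$, take the one with the least $j$. Then $\partial_ig\ge x_j\ell_{ij}$ and $\partial_jg\ge x_i\ell_{ij}$ at $\x$. One of the right-hand sides is nonnegative, which is impossible. So $x_ix_j\ge0$ for all pairs in $M$. Let $p$ be the largest index in $\supp(\x)$. The pair containing $p$, if there is one, contributes zero to $\partial_pg(\x)$, and the other pairs contribute nonnegative amounts. This contradiction shows that $g$ is a P$_0$-form.
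\end{proof}

The logarithm also disappears, in every odd order, when the P$_0$-property is required to follow from the positions of the nonzero weights alone.

\begin{theorem}
Fix an odd $m\ge3$. The largest number of edges in an $m$-uniform hypergraph on $[n]$, all of whose weightings are P$_0$-forms, is $\Theta(n^{(m+1)/2})$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Take $\lfloor n/3\rfloor$ disjoint pairs, and let $W$ be the set of remaining vertices. The unions of $k$ of these pairs with one vertex of $W$ give $\Omega(n^{k+1})$ edges. By Proposition \ref{prop_pairs}, all their weightings are P$_0$-forms.

Conversely, put $s_0=m+2$, and suppose that the number of edges exceeds \eqref{eq_terms}. Pass to a partite subfamily as before, and take $F,K,L$ from Lemma \ref{lem_delta}. For each of the two types, fewer than $|F|/3$ edges of $F$ lie in no $s_0$-sunflower of that type in $F$. So some $e$ lies in $s_0$-sunflowers of both types. Choose $e'\ne e$ in the one of type $K$. Among the $m+1$ other members of the one of type $L$, choose $e''$ whose petal avoids $e'\setminus e$. Then \eqref{eq_triple} holds, so the weighting $\x^e+\x^{e'}+\x^{e''}$ is not a P$_0$-form.
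\end{proof}

Although the proof of Theorem \ref{thm_lower} uses zero entries, its conclusion does not depend on them, nor on the particular notion of semidefiniteness.

\begin{corollary}
Fix an odd $m\ge3$, and let $n$ be large.
\begin{enumerate}
\item[(i)] There is a nonempty open set $\ten{O}$ of symmetric tensors with positive entries, all of P$_0$-rank at least $c_m(n/\log n)^{(m-1)/2}$.
\item[(ii)] Let $\ten{K}$ be a class of symmetric tensors that have no negative H-eigenvalues, invariant under nonnegative diagonal scaling of the variables. No tensor in $\ten{O}$ is a sum of fewer than $c_m(n/\log n)^{(m-1)/2}$ members of $\ten{K}$.
\item[(iii)] Every symmetric nonnegative tensor with positive diagonal is a sum of $O(n^{(m-1)/2})$ symmetric P-tensors.
\end{enumerate}
\end{corollary}
\begin{proof}
The maximum of $|f|$ on the standard simplex is a norm on forms of degree $m$. By Lemma \ref{lem_basic}(iii), the norm of a sum of P$_0$-forms bounds the norm of each summand. Together with Lemma \ref{lem_basic}(i), this shows that $\{\ten{A}:\pr(\ten{A})\le r\}$ is closed for every $r$. So the bound of Theorem \ref{thm_lower} holds in an open neighbourhood of $\ten{A}_H$. This neighbourhood meets the open cone of tensors with positive entries, which gives (i). Part (ii) follows from Proposition \ref{prop_largest}.

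For (iii), let $\ten{I}$ be the identity tensor, and choose $\epsilon>0$ with $\ten{A}-\epsilon\ten{I}$ nonnegative. By Theorem \ref{thm_upper}, this tensor is a sum of $r=O(n^k)$ symmetric P$_0$-tensors, with $r\ge1$. Adding $(\epsilon/r)\ten{I}$ to each of them yields P-tensors with sum $\ten{A}$.
\end{proof}

\section{Conclusions}

For each fixed odd $m\ge3$, the symmetric P$_0$-tensors generate a convex cone that contains all symmetric nonnegative tensors and equals the copositive cone only for $n\le2$. In the worst case, a nonnegative tensor needs $n^{(m-1)/2+o(1)}$ symmetric summands. So the analogy with even-order PSD tensors does not extend to convexity, even if a bounded number of summands is allowed.

Three questions remain open here. We do not know whether $r(m,n)=\Theta(n^{(m-1)/2})$ for odd $m\ge5$, as it is for $m=3$. Theorem \ref{thm_lower} is probabilistic, and gives no explicit hypergraph. Finally, Theorem \ref{thm_upper} concerns nonnegative tensors, and sums of symmetric P$_0$-tensors with some negative entries might have larger P$_0$-rank.

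\end{document}
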